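# Multiplier Selection and Divergence in the Robbins–Monro Augmented Lagrangian Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Robbins–Monro augmented Lagrangian method (RMALM) of Wang and Ding takes a prescribed number $S^k$ of stochastic gradient steps between multiplier updates, and it samples the constraints in these steps. We show that this sampling, although unbiased, can decide whether the multipliers converge when the dual solution is not unique. For smooth strongly convex problems and inner step sizes $\eta/(s+\beta)$, the multipliers converge almost surely if $\sum_k1/S^k<\infty$. Otherwise, under strict complementarity and nondegenerate noise, bounded multiplier sequences follow an explicit projected dynamical system on the dual solution set. With exact constraints, this system is monotone for every noise covariance and every penalty parameter. The Hessian of the Lagrangian then converges to a deterministic matrix that depends neither on the initial point nor on $\{S^k\}$. With sampled constraints, the system can approximate any quadratic vector field on any polytope. In particular, there is a convex quadratically constrained quadratic program on which the multipliers converge with probability one if $\sum_k1/S^k<\infty$, and with probability zero otherwise.

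## 1. Introduction

We study the stochastic convex program
$$
\min_{x\in X}\ f(x):=\mathbb E\,F(x,\xi)\qquad\text{s.t.}\quad h(x):=(h_1(x),\dots,h_M(x))^T\le0,\tag{1.1}
$$
where $X\subset\mathbb R^n$ is convex and compact, $f$ is strongly convex and each $h_j$ is convex. The solution $x^*$ is unique, but the set $\Lambda$ of Lagrange multipliers need not be a single point. Here are two examples.

**Quadratically constrained quadratic program (QCQP).** Let $F(\cdot,\xi)$ and the $h_j$ be convex quadratics. If more than $n$ constraints are active at $x^*$ and some multiplier is positive on all of them, then $\Lambda$ has positive dimension.

**Constraints relative to a reference decision.** Suppose that a new decision must be no worse than a given $x^{\rm ref}\in\operatorname{int}X$ in each of $M>n$ convex criteria. All constraints are then active at $x^{\rm ref}$. If $-\nabla f(x^{\rm ref})$ lies in the interior of the cone generated by their gradients, then $x^*=x^{\rm ref}$ and $\dim\Lambda=M-n$. This persists under small changes of the objective.

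Wang and Ding [20] solve (1.1) by the RMALM. Each augmented Lagrangian subproblem, with penalty parameter $c>0$, is treated by a Robbins–Monro loop of prescribed length $S^k$. Two stochastic gradients are available for this loop:
$$
G(x,y)=\nabla_xF(x,\xi)+\sum_{j=1}^M(y_j+ch_j(x))_+\nabla h_j(x),\tag{1.2}
$$
$$
G(x,y)=\nabla_xF(x,\xi)+M\,(y_\zeta+ch_\zeta(x))_+\nabla h_\zeta(x),\tag{1.3}
$$
where $\zeta$ is uniform on $\{1,\dots,M\}$ and independent of $\xi$. We speak of *exact constraints* in case (1.2) and of *sampled constraints* in case (1.3). Wang and Ding use sampling to handle large $M$, as does Xu [21] in a single-loop method.

The two gradients have the same mean, and the analysis in [20] distinguishes them only through a constant. That analysis assumes a strongly concave dual function, so that $\Lambda$ is a point. We ask what happens without this assumption: *which multiplier does the RMALM find, and does the answer depend on whether the constraints are sampled?*

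For the deterministic method, Rockafellar [18] proves dual convergence when the square roots of the subproblem gaps are summable. For linear equality constraints, Liu, Liu and Ma [15] obtain a quasi-Fejér inequality when gap-type tolerances are themselves summable. Fernández and Solodov [9] prove local convergence without uniqueness of the multiplier, using tolerances tied to the residual.

In the stochastic setting, Bollapragada et al. [3] control the subproblem errors by adaptive sampling. Curtis, Jiang and Wang [7] study the multipliers of stochastic sequential quadratic programming under a rank condition. Recently, Liu et al. [14] proved almost sure convergence of a single-loop method with square-summable steps to a random KKT point, allowing nonunique multipliers. They also exhibit a bias caused by noisy constraint *values*, which is absent from (1.3). Where these results allow nonunique multipliers, the limit is an unspecified point of $\Lambda$. We are not aware of a description of the multipliers when the squared subproblem errors are not summable.

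The mechanism we use is known from unconstrained stochastic gradient descent, where fluctuations normal to a manifold of minimizers produce a slow drift along it. See Katzenberger [11], Blanc et al. [2], and Li, Wang and Arora [13], who obtain a log-determinant potential for isotropic noise. Damian, Ma and Lee [8] observe numerically that minibatch noise can make such a drift cycle. These results do not cover the RMALM. Its dual step size does not vanish, $\Lambda$ has a boundary, and the Hessian of the augmented Lagrangian is discontinuous at that boundary.

Our contributions are as follows. We describe them for the inner step sizes $\eta/(s+\beta)$ of [20].

1) We prove almost sure primal-dual convergence when $\sum_k1/S^k<\infty$, without assuming that the multipliers are unique or bounded (Theorem 2.6). When the series diverges, we show that bounded multiplier sequences track a projected dynamical system on all of $\Lambda$, including its boundary (Theorem 3.5).

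2) For exact constraints, we prove that this system is always monotone. Hence the method selects a deterministic Lagrangian Hessian. It selects a deterministic multiplier if distinct multipliers have distinct Hessians (Theorem 4.2).

3) For sampled constraints, we prove that the system can approximate any quadratic vector field on any polytope (Theorem 4.3). We then construct a single convex QCQP on which $\sum_k1/S^k<\infty$ is necessary and sufficient for dual convergence, from every initial point (Theorem 4.4).

Section 2 gives the basic estimates and treats the summable case. Section 3 derives the dynamical system. Section 4 compares exact and sampled constraints, and Section 5 concludes.

## 2. RMALM: The method with nonunique multipliers

Fix $c>0$. The ordinary and augmented Lagrangians of (1.1) are
$$
l(x,y)=f(x)+\langle y,h(x)\rangle,\qquad L(x,y)=f(x)+\tfrac1{2c}\big(\|(y+ch(x))_+\|^2-\|y\|^2\big).
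$$
We write $\Pi_Z$ for the projection onto a closed convex set $Z$. Let $Y=\{y\in\mathbb R^M_+:\|y\|_\infty\le\omega\}$ with $\omega\in(0,\infty]$. Starting from $(x^0,y^0)\in X\times Y$, iteration $k$ of the RMALM is
$$
\begin{aligned}
&w_1=x^k,\qquad w_{s+1}=\Pi_X\big(w_s-\gamma_sG(w_s,y^k)\big),\quad 1\le s<S^{k+1},\\
&x^{k+1}=w_{S^{k+1}},\qquad y^{k+1}=\Pi_Y\big(y^k+ch(x^{k+1})\big).
\end{aligned}\tag{2.1}
$$
The method of [20] has $\omega=\infty$. A finite cap $\omega$ is the usual safeguard, and our theorems cover both cases. The next three assumptions hold throughout.

**Assumption 2.1.** The functions $f$ and $h_j$ are convex and $C^3$, and $f$ is $\mu$-strongly convex on $X$. There is $\check x\in X$ with $h(\check x)<0$. Moreover, $x^*\in\operatorname{int}X$ and $\omega>\max_{y\in\Lambda}\|y\|_\infty$.

**Assumption 2.2.** Each inner step uses an independent copy of $G$. On $X\times\mathbb R_+^M$ we have $\mathbb EG(x,y)=\nabla_xL(x,y)$ and $\|G(x,y)\|\le C(1+\|y\|)$.

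**Assumption 2.3.** The schedule $\{S^k\}$ is deterministic, nondecreasing and unbounded. The step sizes $\gamma_s>0$ decrease to zero, and
$$
\gamma_{s+1}^{-1}-\gamma_s^{-1}=2\theta+O(\sqrt{\gamma_s})\qquad\text{with }0\le2\theta<\mu .
$$

The choice $\gamma_s=\eta/(s+\beta)$ with $\eta>1/\mu$, as in [20], has $\theta=1/(2\eta)$. The choice $\gamma_s=\eta/(s+\beta)^a$ with $0<a\le2/3$ has $\theta=0$. The behavior of the multipliers is governed by the final step sizes
$$
\alpha_k:=\gamma_{S^{k+1}} .
$$
We call the schedule *polynomial* if $\alpha_k=O(k^{-a})$ for some $a>0$.

Let $\mathcal B$ be the event that $\{y^k\}$ is bounded. A run with $\omega=\infty$ that stays below a level $\omega'$ coincides with the run capped at $\omega'$. Letting $\omega'$ range over the integers, we see that a convergence statement proved for finite caps holds on $\mathcal B$ when $\omega=\infty$. We therefore take $\omega<\infty$ in all lemmas and proofs unless we say otherwise. The letters $C$ and $\kappa$ denote positive constants that may change from line to line. They do not depend on the iteration indices or the current iterate.

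Let $\mathcal I=\{j:h_j(x^*)=0\}$. Let $A\in\mathbb R^{M\times n}$ have rows $\nabla h_j(x^*)^T$ for $j\in\mathcal I$, and zero rows otherwise. By Slater's condition, the rows indexed by $\mathcal I$ are nonzero, and
$$
\Lambda=\{y\ge0:\ \nabla f(x^*)+A^Ty=0,\ \ y_j=0\text{ for }j\notin\mathcal I\}
$$
is a nonempty polytope. Put $\pi y=\Pi_\Lambda y$, $d(y)=\|y-\pi y\|$ and $\hat x(y)=\arg\min_XL(\cdot,y)$. Define the *truncation* $r(x,y)\in\mathbb R^M_+$ by
$$
r_j(x,y)=(-y_j-ch_j(x))_+\quad(j\in\mathcal I),\qquad r_j(x,y)=0\quad(j\notin\mathcal I).
$$

The first lemma replaces strong concavity of the dual by an error bound of the kind used in [9]. It relies on Hoffman's bound [10]: the distance to a nonempty polyhedron is at most a constant times the residual of its defining system.

**Lemma 2.4.** *There is $q\in(0,1)$ with the following property. For $(x,y)\in X\times Y$, put $e=x-\hat x(y)$, $R=d(y)+\|e\|$, $r=r(x,y)$, $\tilde y=(y+ch(x))_+$ and $y^+=\Pi_Y\tilde y$. Then*
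$$
d(y^+)\le d(\tilde y)\le q\,d(y)+C\|e\|,\qquad \|x-x^*\|+\|y^+-y\|+\|r\|\le CR,\tag{2.2}
$$
*and, for every $\bar y\in\Lambda$,*
$$
\|(y^+-\bar y)_{\mathcal I}\|^2+2\langle\bar y,r\rangle\le\|(y-\bar y)_{\mathcal I}\|^2+CR^2.\tag{2.3}
$$

*Proof.* Let $\hat x=\hat x(y)$ and $\hat y=(y+ch(\hat x))_+$. The points $\hat x$ and $x^*$ minimize $l(\cdot,\hat y)$ and $l(\cdot,\bar y)$ on $X$, respectively. Adding the two strong convexity inequalities gives $\langle\bar y-\hat y,h(\hat x)\rangle\ge\mu\|\hat x-x^*\|^2$. Combine this with the projection inequality $\langle y+ch(\hat x)-\hat y,\bar y-\hat y\rangle\le0$ and take $\bar y=\pi y$. We obtain
$$
t^2:=\|\hat y-y\|^2+2c\mu\|\hat x-x^*\|^2\le d(y)^2-d(\hat y)^2 .
$$

We claim that $d(y)\le Ct$. Since $Y$ is bounded, it suffices to consider small $t$. Then $\hat x\in\operatorname{int}X$, so $\nabla_xl(\hat x,\hat y)=0$. Also $\hat y_j=0$ for $j\notin\mathcal I$, since otherwise $|\hat y_j-y_j|=c|h_j(\hat x)|$ would not be small. Hoffman's bound gives $d(\hat y)\le C\|\hat x-x^*\|$, and the claim follows.

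Thus $d(\hat y)\le q\,d(y)$ for some $q<1$. Now (2.2) follows from $t\le d(y)$, $\|\tilde y-\hat y\|\le C\|e\|$ and $\|r\|\le c\|h_{\mathcal I}(x)\|$.

On $\mathcal I$ we have $\tilde y-r=y+ch(x)$, and $\langle r,\tilde y\rangle=0$. Hence
$$
\begin{aligned}
\|(\tilde y-\bar y)_{\mathcal I}\|^2+2\langle\bar y,r\rangle&\le\|(y+ch(x)-\bar y)_{\mathcal I}\|^2\\
&=\|(y-\bar y)_{\mathcal I}\|^2+2c\langle A^T(y-\bar y),x-x^*\rangle+O(R^2).
\end{aligned}
$$
Here $A^T(y-\bar y)=A^T(y-\pi y)=O(R)$. Since the cap can only decrease the left-hand side, (2.3) follows. ∎

We use the following form of Chung's lemma [6]. Let $0\le a_s\le C$, $K_1\ge1$, $K_2\ge0$ and $\kappa>2\theta\max\{p_1,p_2\}$. Suppose that, beyond a fixed index,
$$
a_{s+1}\le(1-\kappa\gamma_s)a_s+\gamma_s(K_1\gamma_s^{p_1}+K_2\gamma_s^{p_2}).\tag{2.4}
$$
Then $a_s\le C'(K_1\gamma_s^{p_1}+K_2\gamma_s^{p_2})$ for all $s$, with $C'$ independent of $K_1$ and $K_2$. This follows by induction from $\gamma_{s+1}^p=\gamma_s^p(1-2\theta p\gamma_s+o(\gamma_s))$.

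**Lemma 2.5.** *Consider an inner loop with multiplier $y\in Y$ and any $w_1\in X$, and let $e_s=w_s-\hat x(y)$. Then $\mathbb E\|e_s\|^{2p}\le C_p\gamma_s^p$ for every $p>0$.*

*Proof.* It suffices to treat integers $p$. We have $\|e_{s+1}\|\le\|e_s-\gamma_sG(w_s,y)\|$ and $\langle e_s,\nabla_xL(w_s,y)\rangle\ge\mu\|e_s\|^2$. Expanding the power and using Young's inequality, we find that $a_s=\mathbb E\|e_s\|^{2p}$ satisfies
$$
a_{s+1}\le(1-2p\mu\gamma_s)a_s+C\gamma_s^2\mathbb E\|e_s\|^{2p-2}+C\gamma_s^{2p}\le(1-p\mu\gamma_s)a_s+C\gamma_s^{p+1}.
$$
Now apply (2.4). ∎

Let $\mathcal F_k$ be generated by the samples drawn before iteration $k$, and write $\mathbb E_k=\mathbb E(\cdot\mid\mathcal F_k)$. Put
$$
d_k=d(y^k),\qquad e^k=x^{k+1}-\hat x(y^k),\qquad r^k=r(x^{k+1},y^k),
$$
$$
R_k=d_k+\|e^k\|,\qquad \rho_k=d_k+\sqrt{\alpha_k},\qquad\bar\alpha_k=\sum_{i=0}^kq^{k-i}\alpha_i .
$$
The two lemmas give
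$$
d_{k+1}\le qd_k+C\|e^k\|,\qquad\mathbb E_k\|e^k\|^p\le C_p\alpha_k^{p/2}.\tag{2.5}
$$
By the Minkowski and Cauchy–Schwarz inequalities, with constants that may depend on $\alpha_0$,
$$
\|R_k\|_{L^p}+\|\rho_k\|_{L^p}\le C_p\sqrt{\bar\alpha_k}.\tag{2.6}
$$

We call a random sequence *negligible* if, on $\mathcal B$, it tends to zero in probability, and does so almost surely when the schedule is polynomial. By (2.6) and the Borel–Cantelli lemma, $\|x^k-x^*\|$ and $d_k$ are negligible. Only the motion along $\Lambda$ remains to be understood.

For $\omega=\infty$ and every $p>0$, we also have
$$
\mathbb P(\mathcal B)\ge1-C_p\sum_k\alpha_k^p,\tag{2.7}
$$
where $C_p$ depends on $y^0$ but not on the schedule. To see this, choose a cap so large that $Y\supset\{y\ge0:d(y)\le d_0+1\}$. By (2.2), this cap never acts if $C\|e^k\|\le1-q$ for all $k$, and Markov's inequality gives (2.7). Thus, for $S^k=\lceil S^0k^a\rceil$ with $a>0$ and the step sizes listed after Assumption 2.3, $\mathbb P(\mathcal B)\to1$ as $S^0\to\infty$.

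### 2.1. Convergence analysis in the summable case

The next proof uses a quasi-Fejér argument, as in [15]. The additional work is to prove boundedness when the noise grows with $y$.

**Theorem 2.6.** *Let $\omega\le\infty$. If $\sum_k\alpha_k<\infty$, then almost surely $x^k\to x^*$ and $y^k$ converges to a point of $\Lambda$.*

*Proof.* Let first $\omega<\infty$. By (2.6), $\sum R_k^2<\infty$ almost surely, so $x^k\to x^*$ and $d_k\to0$. On this event, (2.3) shows that $\|(y^k-\bar y)_{\mathcal I}\|$ converges for every $\bar y\in\Lambda$. Taking $\bar y$ to be a cluster point gives the result.

It remains to show that $\mathbb P(\mathcal B)=1$ when $\omega=\infty$. We prove that
$$
\mathbb E_kd_{k+1}^2\le(1+C\alpha_k)d_k^2+C\alpha_k.\tag{2.8}
$$
By the Robbins–Siegmund theorem [17], this inequality with summable $\alpha_k$ implies that $d_k$ converges almost surely. On any bounded set of multipliers, (2.8) follows from (2.2) and Lemma 2.5. We may therefore assume that $N:=\|y^k\|$ exceeds a large constant.

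Put $\varphi=(L(\cdot,y^k)-f(x^*))/N$. The point $y^{k+1}$ maximizes the strongly concave function $l(x^{k+1},\cdot)-\|\cdot-y^k\|^2/(2c)$ on $\mathbb R_+^M$, and the maximum is $L(x^{k+1},y^k)$. Comparing with $\pi y^k$ and using $l(x^{k+1},\pi y^k)\ge f(x^*)$, we get
$$
d_{k+1}^2\le d_k^2+2cN\varphi(x^{k+1}).\tag{2.9}
$$

The function $\varphi$ is convex and $C$-Lipschitz on $X$, and $\varphi(\check x)\le-2\kappa_1$ for a constant $\kappa_1>0$. Let $Z=\{x\in X:\varphi(x)\le-\kappa_1\}$. For $w\in X\setminus Z$, convexity along the segment $[w,\check x]$ gives $\varphi(w)+\kappa_1\ge\kappa_1\operatorname{dist}(w,Z)/\operatorname{diam}X$. Hence
$$
\langle\nabla\varphi(w),w-\Pi_Zw\rangle\ge\kappa\operatorname{dist}(w,Z)^2\qquad(w\in X).
$$
It follows that $a_s=\mathbb E_k\operatorname{dist}(w_s,Z)^2$ satisfies
$$
a_{s+1}\le(1-2\kappa N\gamma_s)a_s+CN^2\gamma_s^2 .
$$

By induction, $a_s\le C_1N\gamma_s$ for a large constant $C_1$. Indeed, if $2\kappa N\gamma_s>1$, the bound for $a_{s+1}$ follows from the boundedness of $X$ and of $\gamma_s/\gamma_{s+1}$. Otherwise $a_{s+1}\le C_1N\gamma_s(1-\kappa N\gamma_s)\le C_1N\gamma_{s+1}$, because $\gamma_{s+1}\ge\gamma_s(1-C\gamma_s)$ and $N$ is large.

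Therefore $\mathbb E_k\varphi(x^{k+1})\le-\kappa_1+C\sqrt{N\alpha_k}\le C'N\alpha_k$. Since $N\le d_k+C$, (2.9) yields (2.8). ∎

In this regime the limit can depend on the initial point. For $\omega<\infty$ and $y^0\in\Lambda$, (2.3) and (2.5) give $\mathbb E\|\lim_ky^k-y^0\|^2\le C\sum_k\alpha_k$, with $C$ independent of the schedule.

## 3. PDS: The projected dynamical system of the multipliers

From now on we also impose strict complementarity and nondegeneracy of the noise. Let $\Gamma(x,y)$ be the covariance matrix of $G(x,y)$.

**Assumption 3.1.** The set $\Lambda$ is not a single point, and some $\bar y\in\Lambda$ satisfies $\bar y_{\mathcal I}>0$. The map $\Gamma$ is locally Lipschitz, and $\Gamma(x^*,y)\succ0$ for all $y\in\Lambda$.

Both (1.2) and (1.3) satisfy our conditions on $G$ if $\nabla_xF(\cdot,\xi)$ is bounded and Lipschitz on $X$, uniformly in $\xi$, and has nonsingular covariance at $x^*$.

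The subspace parallel to $\Lambda$ is now
$$
T=\{u\in\mathbb R^M:A^Tu=0,\ u_j=0\text{ for }j\notin\mathcal I\}.
$$
Let $P$ be the orthogonal projector onto $T$. Let the columns of $U$ form an orthonormal basis of the range of $A$, and put $A_0=\sqrt c\,U^TA$. Then $A_0$ has full row rank and $A_0^TA_0=cA^TA$. Write $Q_j=\nabla^2h_j(x^*)$ and $Q_u=\sum_ju_jQ_j$. For $y\in\Lambda$ define
$$
B(y)=\nabla^2f(x^*)+Q_y,\qquad H(y)=B(y)+A_0^TA_0,\qquad D(y)=A_0H(y)^{-1}A_0^T .
$$
Thus $B(y)\succeq\mu I$ is the Hessian of the Lagrangian, and $0\prec D(y)\prec I$.

For $K\succ0$, let $\mathcal L_K(V)=KV+VK$. The inverse $\mathcal L_K^{-1}(V)=\int_0^\infty e^{-tK}Ve^{-tK}dt$ is self-adjoint and preserves positive semidefiniteness. Define the following linear maps on symmetric matrices:
$$
\mathcal S_y(\Omega)=H^{-1}A_0^T\Big(\sum_{i\ge0}(I-D)^i\Omega(I-D)^i\Big)A_0H^{-1},
$$
$$
\mathcal W_y(V)=V+\mathcal S_y(A_0VA_0^T),\qquad\mathcal Q(V)=\frac c2\,P\big(\operatorname{tr}(Q_jV)\big)_{j=1}^M .
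$$
The maps $\mathcal S_y$ and $\mathcal W_y$ depend smoothly on $y$. Moreover, $\mathcal W_y$ is invertible. Indeed, in an eigenbasis of $D$, each entry of $A_0\mathcal W_y(V)A_0^T$ is a positive multiple of the corresponding entry of $A_0VA_0^T$. So $\mathcal W_y(V)=0$ forces $A_0VA_0^T=0$, and then $V=0$.

We define the *drift* $v:\Lambda\to T$ by
$$
\Sigma(y)=\mathcal L^{-1}_{H(y)-\theta I}\big(\Gamma(x^*,y)\big),\qquad W(y)=\mathcal W_y(\Sigma(y)),\qquad v(y)=\mathcal Q(W(y)).\tag{3.1}
$$
Informally, $\alpha_k\Sigma$ is the covariance of the subproblem error. The matrix $\alpha_kW$ adds the error inherited through earlier multipliers, and $\mathcal Q$ converts this covariance into a mean constraint value. Note that
$$
\langle u,v(y)\rangle=\tfrac c2\operatorname{tr}(Q_uW(y))\qquad(u\in T).\tag{3.2}
$$

Let $\mathcal N_\Lambda$ denote the normal cone of $\Lambda$. Since $v$ is Lipschitz, the projected dynamical system
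$$
\dot y\in v(y)-\mathcal N_\Lambda(y)\tag{3.3}
$$
has a unique absolutely continuous solution $\Phi_t(y)$ from each $y\in\Lambda$. This solution is jointly continuous in $(t,y)$, and its speed is at most $\max_\Lambda\|v\|$; see [5, Chapter III]. An *equilibrium* is a point $y$ with $v(y)\in\mathcal N_\Lambda(y)$.

### 3.1. Error analysis of one iteration

We fix $(x^k,y^k)$ and drop the index $k$, writing $y,d,\alpha,e,r,R,\rho$. Let $S=S^{k+1}$ and $\hat x=\hat x(y)$, and denote the next iterate by $(x,y^+)$. The matrices and maps above are evaluated at $\pi y$. Put
$$
\nu(y)=c^{-1/2}U^T(y-\pi y),\qquad\lambda=\min_{j\in\mathcal I}\big(y_j+ch_j(\hat x)\big).
$$
The map $\nu$ is affine, since $U^T\pi y$ is constant.

Choose $\delta_0>0$ so that, whenever $d\le\delta_0$, a ball of fixed radius around $\hat x$ lies in $X$, and $y_j+ch_j<0$ on this ball for all $j\notin\mathcal I$. Let $L_0=f+\sum_{j\in\mathcal I}(y_jh_j+\frac c2h_j^2)$. For $d\le\delta_0$ and $w\in X$, we have $\nabla_xL(\hat x,y)=0$ and
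$$
\begin{gathered}
\nabla_xL(w,y)=\nabla L_0(w)+O\big(\|r(w,y)\|+\|w-\hat x\|^2\big),\\
\nabla L_0(x^*)=A_0^T\nu(y),\qquad\nabla^2L_0(w)=H+O(d+\|w-\hat x\|).
\end{gathered}\tag{3.4}
$$
If $\lambda>0$, then $r_j(w,y)\le(C\|w-\hat x\|-\lambda)_+$, and therefore
$$
\|r(w,y)\|\le C\min\big\{\|w-\hat x\|^2/\lambda,\ \|w-\hat x\|^3/\lambda^2\big\}.\tag{3.5}
$$

**Lemma 3.2.** *If $d\le\delta_0$ and $\lambda>0$, then $d\,\|\mathbb Ee\|+\|\mathbb Eee^T-\alpha\Sigma\|\le C\rho^3/\lambda$.*

*Proof.* Let $g_s=G(w_s,y)-\nabla_xL(w_s,y)$. The projection onto $X$ moves the iterate by at most $C\gamma_s$, and it acts only if $\|e_s\|+\gamma_s\ge\kappa$. Using (3.4), (3.5) and $\lambda\le C$, we can write
$$
e_{s+1}=(I-\gamma_sH)e_s-\gamma_sg_s+\gamma_s\varsigma_s,\qquad\|\varsigma_s\|\le C\min\Big\{1,\ \frac{\|e_s\|^2+\gamma_s}\lambda+d\|e_s\|\Big\}.
$$
By Lemma 2.5, $\|\varsigma_s\|_{L^2}\le C(\gamma_s/\lambda+d\sqrt{\gamma_s})$. For large $s$ we have $\|I-\gamma_sH\|\le1-\mu\gamma_s$. Taking expectations and applying (2.4) with $\kappa=\mu$ gives $\|\mathbb Ee\|\le C(\alpha/\lambda+d\sqrt\alpha)$.

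Let $V_s=\mathbb Ee_se_s^T$ and $\Gamma=\Gamma(x^*,\pi y)$. Since $\mathbb E\Gamma(w_s,y)=\Gamma+O(d+\sqrt{\gamma_s})$,
$$
V_{s+1}=(I-\gamma_sH)V_s(I-\gamma_sH)+\gamma_s^2\Gamma+O(\gamma_s^{5/2}/\lambda+d\gamma_s^2).
$$
The matrices $\gamma_s\Sigma$ satisfy the same recursion, because $H\Sigma+\Sigma H-\Gamma=2\theta\Sigma$ and $\gamma_{s+1}=\gamma_s-2\theta\gamma_s^2+O(\gamma_s^{5/2})$. Applying (2.4) with $\kappa=3\mu/2$ to $\|V_s-\gamma_s\Sigma\|$ gives $\|V_S-\alpha\Sigma\|\le C(\alpha^{3/2}/\lambda+d\alpha)$. ∎

This estimate loses its force when $\lambda=O(\sqrt\alpha)$, that is, near the boundary of $\Lambda$. The next lemma holds there as well.

**Lemma 3.3.** *For every open ball $\mathcal O\subset\mathbb R^n$ there is $\kappa>0$ such that $\mathbb P(e/\sqrt\alpha\in\mathcal O)\ge\kappa$ whenever $\rho\le\kappa$.*

*Proof.* Let $\mathcal O$ have center $z$ and, without loss of generality, radius $\delta\le1$. For a small $\tau>0$, let $s_0$ be the largest index with $\tau':=\sum_{s=s_0}^{S-1}\gamma_s\ge\tau$. If $\rho$ is small enough, then $\tau'\le2\tau$ and $\gamma_s\le2\alpha$ for $s\ge s_0$. By Lemma 2.5, there is $K\ge\|z\|$, independent of $\tau$, such that $\|e_{s_0}\|\le K\sqrt\alpha$ with probability at least $1/2$. We condition on such a value of $e_{s_0}$.

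Set
$$
a=\Gamma(\hat x,y)^{-1}(e_{s_0}-\sqrt\alpha z)/\tau',\qquad Z=\prod_{s=s_0}^{S-1}(1+\langle a,g_s\rangle).
$$
For small $\rho$ the factors lie in $[1/2,3/2]$, and $\mathbb EZ=1$. Since $(S-s_0)\alpha\le2\tau$, we have $\mathbb EZ^2\le\exp(CK^2/\tau)$.

Under the measure $\mathbb P'$ with density $Z$, the vectors $g_s'=g_s-\Gamma(w_s,y)a$ are bounded martingale differences. By Doob's inequality, all partial sums of $\sum_{s=s_0}^{S-1}\gamma_sg_s'$ have norm at most $\delta\sqrt\alpha/2$ with $\mathbb P'$-probability at least $1-C\tau/\delta^2$. On this event we claim that
$$
\Big\|e_s-e_{s_0}+\sum_{i=s_0}^{s-1}\gamma_i\Gamma(\hat x,y)a\Big\|<\delta\sqrt\alpha\qquad(s_0\le s\le S).
$$
As long as this holds, $\|e_s\|\le(K+1)\sqrt\alpha$, so the next projection is inactive. The accumulated contribution of $\nabla_xL(w_i,y)$ and $(\Gamma(w_i,y)-\Gamma(\hat x,y))a$ is then at most $C(K+1)\tau\sqrt\alpha+C(K+1)^2\alpha$. This is below $\delta\sqrt\alpha/2$ if $\tau$, and then $\rho$, are small. The claim follows by induction.

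At $s=S$ the claim says that $e/\sqrt\alpha\in\mathcal O$. For small $\tau$, this event thus has $\mathbb P'$-probability at least $1/2$. By the Cauchy–Schwarz inequality, its original conditional probability is at least $1/(4\mathbb EZ^2)$. ∎

To average out the fluctuations normal to $\Lambda$, we use a perturbed test function in the sense of [12]:
$$
\Psi(y)=Py+\mathcal Q\,\mathcal S_{\pi y}\big(\nu(y)\nu(y)^T\big)=Py+O(d(y)^2).
$$
Define the increment and its bias by
$$
\Delta=\Psi(y^+)-\Psi(y)-Pr,\qquad b=\mathbb E\Delta-\alpha v(\pi y).\tag{3.6}
$$

**Lemma 3.4.** *We have $\|\Delta\|\le CR^2$. For every $\varepsilon>0$,*
$$
\|b\|\le\varepsilon\rho^2+C_\varepsilon\,\rho\,(\rho^2+\mathbb E\|r\|).\tag{3.7}
$$
*If $d\le\delta_0$ and $\lambda\ge\delta>0$, then for every unit vector $u\in T$,*
$$
\|r\|\le C_\delta R^3,\qquad\|b\|\le C_\delta\rho^3,\qquad\mathbb E|\langle u,\Delta-\mathbb E\Delta\rangle|\ge\kappa\|Q_u\|\alpha-C_\delta\rho^3.\tag{3.8}
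$$

*Proof.* The first two assertions are trivial for $d>\delta_0$, so let $d\le\delta_0$. Put $\nu=\nu(y)$, $z=-H^{-1}A_0^T\nu$ and $\hat r=r(\hat x,y)$. By (3.4) at $w=\hat x$,
$$
x-x^*=z+e+O(d^2+\|\hat r\|).
$$
The cap acts only if $R\ge\kappa$, so $y^+_{\mathcal I}=(y+ch(x)+r)_{\mathcal I}+O(R^3)$. Both $P$ and $U^T$ ignore the coordinates outside $\mathcal I$, and $PA=0$. Taylor's formula therefore gives
$$
\begin{aligned}
Py^+&=Py+Pr+\mathcal Q\big((x-x^*)(x-x^*)^T\big)+O(R^3),\\
\nu(y^+)&=(I-D)\nu+A_0e+O(R^2+\|r\|+\|\hat r\|).
\end{aligned}
$$
Also, $\mathcal S_{\pi y^+}=\mathcal S+O(R)$ and $\mathcal S(\nu\nu^T)-\mathcal S((I-D)\nu\nu^T(I-D))=zz^T$. The terms of $\Delta$ that are quadratic in $\nu$ thus cancel, leaving
$$
\Delta=\mathcal Q\mathcal W(ee^T)+\mathcal C(\nu,e)+O\big(R^3+R\|r\|+R\|\hat r\|\big),\tag{3.9}
$$
where $\mathcal C$ is a bounded bilinear map. Hence $\|\Delta\|\le CR^2$, $\|b\|\le C\rho^2$, and
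$$
\|b\|\le C\big(\|\mathbb Eee^T-\alpha\Sigma\|+d\|\mathbb Ee\|+\rho^3+\mathbb E(R\|r\|)+\rho\|\hat r\|\big).\tag{3.10}
$$
If $\lambda>0$, then $\hat r=0$, and Lemma 3.2 and (3.5) give
$$
\|b\|\le C\rho^3/\lambda.\tag{3.11}
$$

We prove (3.7) with $C\varepsilon$ in place of $\varepsilon$, which suffices. Since $\|b\|\le C\rho^2$, we may assume that $\rho$ is below any threshold depending on $\varepsilon$. There are three cases.

*Case 1: $\sqrt\alpha\le\varepsilon\rho$.* Since $\|r-\hat r\|\le C\|e\|$, (3.10) and Lemma 2.5 give $\|b\|\le C(\rho\sqrt\alpha+\rho^3+\rho\,\mathbb E\|r\|)$, as required.

*Case 2: $\lambda\ge\rho/\varepsilon$.* Then (3.11) gives $\|b\|\le C\varepsilon\rho^2$.

*Case 3: neither holds.* Then $y_j+ch_j(\hat x)<\sqrt\alpha/\varepsilon^2$ for some $j\in\mathcal I$. Apply Lemma 3.3 to the unit ball centered at $-K\nabla h_j(x^*)$, where $K=K(\varepsilon)$ is large. It shows that $y_j+ch_j(x)\le-\sqrt\alpha$ with probability at least $\kappa_\varepsilon>0$. Hence $\mathbb E\|r\|\ge\kappa_\varepsilon\varepsilon\rho$, and $\|b\|\le C\rho^2\le C_\varepsilon\rho\,\mathbb E\|r\|$.

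The first two bounds in (3.8) follow from (3.5) and (3.11). For the third, (3.9) gives
$$
\langle u,\Delta-\mathbb E\Delta\rangle=\alpha\,\varphi(e/\sqrt\alpha)+O(C_\delta R^3),
$$
where $\varphi$ is a nonrandom polynomial of degree at most two. Its quadratic part is $w\mapsto\frac c2\operatorname{tr}(Q_u\mathcal W(ww^T))$. As $\mathcal W$ is invertible uniformly on $\Lambda$, the coefficient norm of $\varphi$ satisfies $\|\varphi\|\ge\kappa\|Q_u\|$.

By compactness, there are finitely many balls such that every polynomial of degree at most two and norm one has modulus at least $\kappa$ on one of them. Lemma 3.3 then gives $\mathbb E|\varphi(e/\sqrt\alpha)|\ge\kappa\|\varphi\|$ for small $\rho$. For the remaining values of $\rho$, it suffices to enlarge $C_\delta$. ∎

Case 3 is what handles the discontinuity of the Hessian. Where (3.1) may be inaccurate, the expected truncation is of order $\rho$ rather than $\rho^2$. By (2.3), such iterations must be rare.

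### 3.2. Convergence analysis in the nonsummable case

Let $t_k=\sum_{i<k}\alpha_i$. The next theorem is an asymptotic pseudotrajectory property, in the terminology of [1].

**Theorem 3.5.** *Let $\omega\le\infty$ and $\sum_k\alpha_k=\infty$. Fix $\tau>0$ and put $\mathcal J_m=\{k\ge m:t_k-t_m\le\tau\}$. Then*
$$
\max_{k\in\mathcal J_m}\big\|y^k-\Phi_{t_k-t_m}(\pi y^m)\big\|
$$
*is negligible as $m\to\infty$.*

*Proof.* We write $o(1)$ for negligible quantities. The recursion $\bar\alpha_k=q\bar\alpha_{k-1}+\alpha_k$ gives $\sum_{\mathcal J_m}\bar\alpha_k\le C$. Let $\alpha_m^*=\sup_{k\ge m}\bar\alpha_k$. This tends to zero, at a polynomial rate if the schedule is polynomial.

By (2.6), $\mathbb E\max_{\mathcal J_m}(R_k+\rho_k)^{2p}\le C_p(\alpha_m^*)^{p-1}$ for all $p\ge1$, so this maximum is $o(1)$. Next, the three martingale difference sequences
$$
\|e^k\|^2-\mathbb E_k\|e^k\|^2,\qquad\Delta^k-\mathbb E_k\Delta^k,\qquad\rho_k\big(\|r^k\|-\mathbb E_k\|r^k\|\big)
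$$
have $L^p$ norms at most $C_p\bar\alpha_k$. By the Burkholder–Davis–Gundy inequality, their maximal partial sums over $\mathcal J_m$ have $L^p$ norms at most $C_p\sqrt{\alpha_m^*}$. These sums are therefore $o(1)$.

The first sequence gives $\sum_{\mathcal J_m}\|e^k\|^2\le C+o(1)$. We apply (2.5), and then (2.3) with $\bar y_{\mathcal I}>0$, to obtain
$$
\sum_{k\in\mathcal J_m}\big(R_k^2+\rho_k^2+\|r^k\|\big)\le C+o(1).\tag{3.12}
$$
The third sequence now gives $\sum_{\mathcal J_m}\rho_k\mathbb E_k\|r^k\|=o(1)$. By (3.7), $\sum_{\mathcal J_m}\|b^k\|\le C\varepsilon+o(1)$ for every $\varepsilon>0$, so this sum is $o(1)$. Summing (3.6) and using the second sequence, we find
$$
Py^k=Py^m+\sum_{i=m}^{k-1}\big(\alpha_iv(\pi y^i)+Pr^i\big)+\Theta_k,
$$
where $\epsilon_m:=\max_{\mathcal J_m}(\|\Theta_k\|+R_k+\rho_k)=o(1)$.

We finish with a comparison argument of Tanaka's type [19], on the event $\epsilon_m\le1$. Let $z(t)=\Phi_{t-t_m}(\pi y^m)$ and $a_k=P(y^k-z(t_k))-\Theta_k\in T$. The vector $\mathsf n(t)=v(z(t))-\dot z(t)\in\mathcal N_\Lambda(z(t))$ is bounded, and
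$$
a_{k+1}-a_k=\int_{t_k}^{t_{k+1}}\big(v(\pi y^k)-v(z(t))+\mathsf n(t)\big)\,dt+Pr^k .
$$
For $k,k+1\in\mathcal J_m$ and $t\in[t_k,t_{k+1}]$, the vectors $a_k$, $a_{k+1}$, $\pi y^k-z(t)$ and $y^{k+1}-z(t)$ differ by $O(\epsilon_m)$. Moreover,
$$
\langle\pi y^k-z(t),\mathsf n(t)\rangle\le0,\qquad\langle y^{k+1}-z(t),r^k\rangle=-\langle z(t),r^k\rangle\le0 .
$$
Consequently,
$$
\|a_{k+1}\|^2-\|a_k\|^2\le2\langle a_{k+1},a_{k+1}-a_k\rangle\le C\alpha_k\|a_k\|^2+C\epsilon_m(\alpha_k+\|r^k\|).
$$
Since $\|a_m\|\le\epsilon_m$, Gronwall's inequality and (3.12) give $\max_{\mathcal J_m}\|a_k\|=o(1)$. ∎

We call $y^\bullet\in\Lambda$ a *source* if $y^\bullet_{\mathcal I}>0$ and, for some $\kappa_0>0$,
$$
\langle v(y),y-y^\bullet\rangle\ge\kappa_0\|y-y^\bullet\|^2\qquad\text{for all }y\in\Lambda\text{ near }y^\bullet .
$$
This implies $v(y^\bullet)=0$. Avoidance of unstable equilibria goes back to Pemantle [16] and Brandière and Duflo [4]. Here the schedule is arbitrary and the recursion has a bias of order $\alpha_k^{3/2}$, so we give a direct proof.

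**Theorem 3.6.** *Let $\omega\le\infty$ and $\sum_k\alpha_k=\infty$. If $y^\bullet$ is a source, then $\mathbb P(y^k\to y^\bullet)=0$.*

*Proof. Step 1: an expanding recursion.* By (3.2), $Q_u\ne0$ for all nonzero $u\in T$. Let $\mathcal O$ be a small neighborhood of $y^\bullet$ in $Y$ on which (3.8) applies and $\pi y=y^\bullet+P(y-y^\bullet)$.

Put $a_k=\Psi(y^k)-Py^\bullet$ and $u_k=a_k/\|a_k\|$, taking a fixed unit vector of $T$ if $a_k=0$. Let $\chi_k=\langle u_k,\Delta^k-\mathbb E_k\Delta^k\rangle$ if $y^k\in\mathcal O$, and $\chi_k=0$ otherwise. For $y^k\in\mathcal O$ we have $\pi y^k=y^\bullet+a_k+O(d_k^2)$. Hence (3.6) and (3.8) give
$$
\begin{gathered}
\|a_{k+1}\|\ge\langle u_k,a_{k+1}\rangle\ge(1+\kappa_0\alpha_k)\|a_k\|+\chi_k-C(\rho_k^3+R_k^3),\\
\mathbb E_k|\chi_k|\ge\kappa\alpha_k-C\rho_k^3,\qquad\mathbb E_k\chi_k^2\le C\rho_k^4 .
\end{gathered}\tag{3.13}
$$

*Step 2: choice of a starting time.* For $m$ with $\kappa_0\alpha_m\le1$, set
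$$
\beta_k=\prod_{i=m}^k(1+\kappa_0\alpha_i)^{-1},\qquad\sigma_m^2=\sum_{k\ge m}\alpha_k^2\beta_k^2 .
$$
Unmarked sums below run over $k\ge m$. Telescoping $\beta_k$ and $\beta_k^2$ gives $\kappa_0\sum\alpha_k\beta_k=1$ and $\kappa_0\sum\alpha_k\beta_k^2\ge1/3$. Both $\alpha_k$ and $\beta_k$ are nonincreasing. Chebyshev's sum inequality with weights $\kappa_0\alpha_k\beta_k$ therefore gives $\sum\alpha_k^2\beta_k\le3\sigma_m^2$. By the Cauchy–Schwarz inequality,
$$
\sum\beta_k\alpha_k^{3/2}\le C\sigma_m.\tag{3.14}
$$

We claim that $\bar\alpha_m/\sigma_m\to0$ along a subsequence. Fix an integer $N$ with $q(1+1/N)\le(1+q)/2$. The sequence $\alpha_k(1+1/N)^k$ is unbounded, so it equals its running maximum at infinitely many indices $k'$. For such a large $k'$ and $m=k'-N$, we have $\bar\alpha_m\le C\alpha_{k'}$ with $C$ independent of $N$, and $\sigma_m^2\ge N\alpha_{k'}^2/2$. Letting $N\to\infty$ proves the claim.

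We now restrict $m$ to this subsequence. By (2.6), $\mathbb P(d_m^2\le\sigma_m)\to1$.

*Step 3: a change of measure.* Fix $K>0$, take $m$ so large that $K\alpha_m\le\sigma_m/2$, and condition on $\mathcal F_m$ with $d_m^2\le\sigma_m$. Put
$$
\psi_k=\tfrac12(\operatorname{sgn}\chi_k-\mathbb E_k\operatorname{sgn}\chi_k),\qquad Z=\prod_{k\ge m}\big(1+K\alpha_k\beta_k\psi_k/\sigma_m\big).
$$
The partial products form a positive martingale with second moments at most $\exp(K^2)$. Thus $Z$ is the density of a probability measure $\mathbb P'$.

Each factor is at most $3/2$, so the conditional moment bounds in (2.5) and the bound on $\mathbb E_k\chi_k^2$ remain valid under $\mathbb P'$, with constants independent of $K$. In particular, for $p\ge1$,
$$
\mathbb E'(\rho_k^p+R_k^p)\le C_p\Big(q^{k-m}d_m^p+\sum_{i=m}^kq^{k-i}\alpha_i^{p/2}\Big).
$$
Together with (3.14) and the monotonicity of $\beta_k$, this gives
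$$
\mathbb E'\sum\beta_k(\rho_k^3+R_k^3)\le C\sigma_m,\qquad\mathbb E'\Big|\sum\beta_k(\chi_k-\mathbb E_k'\chi_k)\Big|^2\le C\sigma_m^2.\tag{3.15}
$$
On the other hand, for $y^k\in\mathcal O$,
$$
\mathbb E'_k\chi_k=\frac{K\alpha_k\beta_k}{2\sigma_m}\,\mathbb E_k|\chi_k|\ge\frac{\kappa K\alpha_k^2\beta_k}{\sigma_m}-C\rho_k^3 .
$$

Let $\mathcal E_m=\{y^k\in\mathcal O\text{ for all }k\ge m\}$. Multiply the first line of (3.13) by $\beta_k$ and sum, using $\beta_k\|a_{k+1}\|\to0$. On $\mathcal E_m$ we obtain
$$
\kappa K\sigma_m\le\Big|\sum\beta_k(\chi_k-\mathbb E'_k\chi_k)\Big|+C\sum\beta_k(\rho_k^3+R_k^3).
$$
By (3.15), $\mathbb P'(\mathcal E_m)\le C/K$, which is at most $1/2$ for a suitable fixed $K$.

The Cauchy–Schwarz inequality now gives $\mathbb P(\mathcal E_m\mid\mathcal F_m)\le1-\frac14\exp(-K^2)$ on $\{d_m^2\le\sigma_m\}$. For fixed $m_0\le m$ we have $\mathcal E_{m_0}\subset\mathcal E_m$, and $\mathbb P(\mathcal E_{m_0}\mid\mathcal F_m)$ converges almost surely to the indicator of $\mathcal E_{m_0}$. Hence $\mathbb P(\mathcal E_{m_0})=0$ for every $m_0$. ∎

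## 4. Exact and sampled constraints

Let $\Gamma_0$ be the covariance of $\nabla_xF(x^*,\xi)$. For $y\in\Lambda$, exact constraints give $\Gamma(x^*,y)=\Gamma_0$, whereas sampled constraints give
$$
\Gamma(x^*,y)=\Gamma_0+A^T\big(M\operatorname{diag}(y)^2-yy^T\big)A.\tag{4.1}
$$
We show that this dependence on $y$ changes the nature of (3.3).

### 4.1. RMALM with exact constraints

For general $\Gamma_0$, the matrices in (3.1) do not commute and $v$ has no evident potential. Nevertheless, $-v$ is always monotone.

**Lemma 4.1.** *If $\Gamma(x^*,y)=\Gamma_0$ on $\Lambda$, then*
$$
\langle v(y)-v(\bar y),y-\bar y\rangle\le-\kappa\|B(y)-B(\bar y)\|^2\qquad(y,\bar y\in\Lambda).
$$

*Proof.* Let $Q=B(y)-B(\bar y)$. A prime denotes differentiation along the segment from $\bar y$ to $y$, so that $H'=Q$. By (3.2), it suffices to show that $(\operatorname{tr}QW)'\le-\kappa\|Q\|^2$.

*Step 1.* Put
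$$
\Omega=A_0\Sigma A_0^T,\quad Z=\sum_{i\ge0}(I-D)^i\Omega(I-D)^i,\quad K=D^{-1}-\tfrac12I\succ0,\quad\Xi=\mathcal L_K^{-1}(K').
$$
Then $\mathcal L_K(DZD)=DZ+ZD-DZD=\Omega$, and $A_0H^{-1}QH^{-1}A_0^T=-D'=DK'D$. Therefore
$$
\operatorname{tr}(QW)=\operatorname{tr}(Q\Sigma)+\operatorname{tr}(K'DZD)=\operatorname{tr}(Q\Sigma)+\operatorname{tr}(\Xi\Omega).\tag{4.2}
$$

*Step 2.* For each vector $z$, the function $z^TD^{-1}z=\min\{w^THw:A_0w=z\}$ is concave along the segment. Hence $K''\preceq0$. Differentiating $K\Xi+\Xi K=K'$ and substituting this identity for $K'$ gives
$$
\mathcal L_K(\Xi'+\Xi^2)=K''-2\Xi K\Xi\preceq0 .
$$
It follows that $\Xi'\preceq-\Xi^2$.

*Step 3.* Let $\phi(t)=e^{-t(H-\theta I)}\Gamma_0^{1/2}$ and $\psi=\phi'$. Then
$$
\Sigma=\int_0^\infty\phi\phi^Tdt,\qquad\dot\psi=-(H-\theta I)\psi-Q\phi,\qquad\psi(0)=\psi(\infty)=0 .
$$
Below we use the Frobenius inner product, and integrals are over $t\in[0,\infty)$. Since $\int\langle\psi,\dot\psi\rangle=0$,
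$$
\operatorname{tr}(Q\Sigma')=2\!\int\langle\psi,Q\phi\rangle=-2\!\int\langle\psi,(H-\theta I)\psi\rangle\le-2(\mu-\theta)\!\int\|\psi\|^2-2\!\int\|A_0\psi\|^2 .
$$
By Step 2 and $\Omega\succeq0$,
$$
(\operatorname{tr}\Xi\Omega)'\le\operatorname{tr}(\Xi\Omega')-\operatorname{tr}(\Xi^2\Omega)=\int\big(2\langle A_0\psi,\Xi A_0\phi\rangle-\|\Xi A_0\phi\|^2\big)\le\int\|A_0\psi\|^2 .
$$
Adding these bounds and using (4.2), we get $(\operatorname{tr}QW)'\le-2(\mu-\theta)\int\|\psi\|^2$.

The last integral is a quadratic form in $Q$ that depends continuously on the base point in $\Lambda$. It is positive definite, because $\psi\equiv0$ forces $Q\Gamma_0^{1/2}=0$. Compactness of $\Lambda$ finishes the proof. ∎

**Theorem 4.2.** *Consider the RMALM with exact constraints and $\omega\le\infty$. There is a matrix $B^\circ$, depending only on $f,h,\Gamma_0,c$ and $\theta$, such that $\Lambda^\circ=\{y\in\Lambda:B(y)=B^\circ\}$ is nonempty and the following statements hold.*

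*(a) For every initial point and every schedule with $\sum_k\alpha_k=\infty$, we have $\operatorname{dist}(y^k,\Lambda^\circ)\to0$ and $\nabla^2_{xx}l(x^k,y^k)\to B^\circ$ on $\mathcal B$. The convergence is in probability, and it is almost sure for polynomial schedules. If $B$ is one-to-one on $\Lambda$, then $y^k$ converges in the same sense to a deterministic multiplier.*

*(b) If $\Gamma_0=\sigma^2I$ and $\theta=0$, then*
$$
\Lambda^\circ=\operatorname*{arg\,max}_{y\in\Lambda}\ \log\det\Big(\nabla^2_{xx}l(x^*,y)+\frac c2A^TA\Big).\tag{4.3}
$$
*For $\Gamma_0=\sigma^2I$ and $\theta>0$, the matrix $B^\circ$ is within $C\theta$ of the one determined by (4.3).*

*Proof.* (a) By Brouwer's theorem applied to $y\mapsto\pi(y+v(y))$, there is an equilibrium $y^\circ$. Put $B^\circ=B(y^\circ)$. By (3.2), a point $y$ is an equilibrium exactly when
$$
\operatorname{tr}\big((B(\bar y)-B(y))W(y)\big)\le0\qquad\text{for all }\bar y\in\Lambda .
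$$
This condition depends on $y$ only through $B(y)$. Hence every point of $\Lambda^\circ$ is an equilibrium.

Let $z(t)$ solve (3.3), and put $\bar z=\Pi_{\Lambda^\circ}z$. Lemma 4.1 and Hoffman's bound give, for almost every $t$,
$$
\frac12\frac d{dt}\operatorname{dist}(z,\Lambda^\circ)^2\le\langle v(z)-v(\bar z),z-\bar z\rangle\le-\kappa\operatorname{dist}(z,\Lambda^\circ)^2 .
$$
Fix $\tau>1$. For large $k$, choose $m$ with $\tau-1\le t_k-t_m\le\tau$. By Theorem 3.5, $\operatorname{dist}(y^k,\Lambda^\circ)$ is at most $Ce^{-\kappa\tau}$ plus a negligible term. Since $\tau$ is arbitrary, (a) follows.

(b) For $\theta=0$ we have $\Sigma=\frac{\sigma^2}2H^{-1}$. In the notation of Lemma 4.1, $\Omega=\frac{\sigma^2}2D$ and $Z=\frac{\sigma^2}2(2I-D)^{-1}$. The Woodbury identity gives
$$
W=\frac{\sigma^2}2\Big(H-\frac12A_0^TA_0\Big)^{-1}=\frac{\sigma^2}2\Big(B+\frac c2A^TA\Big)^{-1}.
$$
Thus $v=\frac{c\sigma^2}4P\nabla\log\det(B+\frac c2A^TA)$. Strict concavity of $\log\det$ gives (4.3).

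Finally, let $y_\theta$ be an equilibrium of the drift $v_\theta$ with parameter $\theta$, and put $u=y_\theta-y_0$. Then $\langle v_0(y_0),u\rangle\le0\le\langle v_\theta(y_\theta),u\rangle$. Since $W$ is Lipschitz in $\theta\in[0,\mu/2]$, Lemma 4.1 and (3.2) yield
$$
\kappa\|Q_u\|^2\le\langle v_\theta(y_\theta)-v_0(y_\theta),u\rangle\le C\theta\|Q_u\| .
$$
As $Q_u=B(y_\theta)-B(y_0)$, this proves the last assertion. ∎

The penalty in (4.3) is $c/2$ rather than $c$ because the multipliers feed earlier subproblem errors back into the primal iterates. Note also that the determinant is maximized. For isotropic noise on a manifold of primal minimizers, the corresponding drift decreases it [13].

### 4.2. QCQP with sampled constraints

With sampled constraints, monotonicity can fail completely. The next theorem applies, for example, to a rotation on a square and to the Lorenz field on a box.

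**Theorem 4.3.** *Fix $c$ and $\{\gamma_s\}$. Let $\mathcal K\subset\mathbb R^m$ be a polytope with nonempty interior, let $p:\mathbb R^m\to\mathbb R^m$ be a polynomial map of degree at most two, and let $\delta>0$. Then there are*

- *a stochastic convex QCQP with $M=n+m$ that satisfies our assumptions for both (1.2) and (1.3),*
- *an isometry $\ell(z)=\bar y+Ez$ from $\mathcal K$ onto $\Lambda$, and*
- *a number $\kappa>0$,*

*such that, for sampled constraints,*
$$
\big\|\kappa^{-1}E^Tv(\ell(\cdot))-p\big\|_{C^1(\mathcal K)}\le\delta .
$$

*Proof. The multiplier set.* We may assume that $0\in\operatorname{int}\mathcal K$. We build a list of affine functions $\ell_j$ that are nonnegative on $\mathcal K$ and positive at $0$, and we write $g_j$ for their gradients.

Start with functions defining the facets of $\mathcal K$. Add the functions $1$, $t+z_i$, $t-z_i$ and $t+z_i+z_{i'}$, with $t$ large. For each function so far, add one with the opposite gradient and a large constant term. Rescale the list so that $V:=\sum g_jg_j^T\prec\frac12I$. Then add functions with large constant terms whose gradients are the columns of $(\frac14I-\frac12V)^{1/2}$ and their negatives. Finally, list every function twice.

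The resulting map $\ell(z)=\bar y+Ez\in\mathbb R^M$ satisfies
$$
E^TE=I,\qquad E^T\mathbf 1=0,\qquad\bar y>0,\qquad\mathcal K=\{z:\ell(z)\ge0\}.
$$
Let $n=M-m$, and let the columns of $A\in\mathbb R^{M\times n}$ be an orthonormal basis of $\ker E^T$. With $X=[-1,1]^n$ and $\xi$ uniform on $\{-1,1\}^n$, define
$$
F(x,\xi)=\frac\mu2\|x\|^2-\langle A^T\bar y+\xi,x\rangle,\qquad h_i(x)=(Ax)_i+\frac\epsilon2x^T\tilde Q_ix.\tag{4.4}
$$
Here $\mu>2\theta$, and $\epsilon>0$ and $\tilde Q_i\succeq0$ will be chosen below.

Then $x^*=0$, all constraints are active, $\Lambda=\ell(\mathcal K)$, $P=EE^T$ and $\Gamma_0=I$. A small positive multiple of $-A^T\mathbf 1$ is a Slater point, because $AA^T\mathbf 1=\mathbf 1$. So all our assumptions hold.

*The drift.* Let $j'$ be the duplicate of the index $j$. The vector with entries $1/\sqrt2$ and $-1/\sqrt2$ at $j$ and $j'$, and zeros elsewhere, lies in $\ker E^T$. It therefore equals $Ax_j$ for a unit vector $x_j\in\mathbb R^n$. By (4.1),
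$$
x_j^T\,\Gamma(0,\ell(z))\,x_j=1+M\ell_j(z)^2 .
$$
By the choice of the list, these functions span all polynomials of degree at most two. Write $p=\sum_j(1+M\ell_j^2)p_j$ with $p_j\in\mathbb R^m$, and put
$$
\tilde Q_i=\sum_j(Ep_j)_i\,x_jx_j^T+t'I,
$$
where $t'$ is so large that every $\tilde Q_i$ is positive semidefinite. Since $E^T\mathbf 1=0$,
$$
E^T\big(\operatorname{tr}(\tilde Q_i\Gamma(0,\ell(z)))\big)_{i=1}^M=p(z).
$$

The covariance $\Gamma(0,y)$ does not depend on $\epsilon$. At $\epsilon=0$ we have $H=(\mu+c)I$ and $D=\frac c{\mu+c}I$, so $W(y)=w_0\Gamma(0,y)$ for a scalar $w_0>0$. Since $W$ is smooth in $(\epsilon,y)$,
$$
E^Tv(\ell(\cdot))=\tfrac12c\,\epsilon\,w_0\,\big(p+O(\epsilon)\big)\qquad\text{in }C^1(\mathcal K).
$$
It remains to take $\epsilon$ small. ∎

We can now show that the condition of Theorem 2.6 is sharp, and that the failure of convergence is caused by the sampling.

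**Theorem 4.4.** *Fix $c$ and $\{\gamma_s\}$. There is a stochastic convex QCQP with $M=n+2$, satisfying our assumptions, for which the following statements hold for every initial point, every schedule as in Assumption 2.3 and every admissible $\omega\le\infty$.*

*(a) With sampled constraints,*
$$
\mathbb P(y^k\text{ converges})=\begin{cases}1,&\sum_k\alpha_k<\infty,\\[2pt]0,&\sum_k\alpha_k=\infty.\end{cases}
$$

*(b) With exact constraints and a polynomial schedule, $y^k$ converges almost surely on $\mathcal B$.*

*Proof.* Apply Theorem 4.3 with $\mathcal K=[-1,1]^2$ and $p(z)=(z_1-2z_2,\,2z_1+z_2)$. Choose $\delta$ so that $\tilde p=\kappa^{-1}E^Tv(\ell(\cdot))$ and its derivative are within $1/4$ of $p$ and its derivative. Then
$$
\langle\tilde p(z)-\tilde p(\bar z),z-\bar z\rangle\ge\tfrac34\|z-\bar z\|^2\qquad(z,\bar z\in\mathcal K).\tag{4.5}
$$

Since $\mathcal K$ contains the unit disc, every equilibrium $z$ satisfies $\langle\tilde p(z),z\rangle\ge\|\tilde p(z)\|$. On the boundary of $\mathcal K$, however, $1\le\|z\|\le\sqrt2$, and
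$$
\|\tilde p(z)\|-\langle\tilde p(z),z\rangle\ge\|z\|(\sqrt5-\|z\|)-\tfrac14(1+\sqrt2)>0 .
$$
So all equilibria are interior zeros of $\tilde p$. By (4.5), there is only one, and its image $y^\bullet$ under $\ell$ is a source.

(a) The summable case is Theorem 2.6. Let $\sum_k\alpha_k=\infty$. Along a subsequence of $m$, the error in Theorem 3.5 with $\tau=1$ tends to zero almost surely on $\mathcal B$. Hence, almost surely on the event that $y^k$ converges, the limit lies in $\Lambda$ and is fixed by $\Phi_t$ for $0\le t\le1$. The limit is then $y^\bullet$. By Theorem 3.6, this has probability zero.

(b) By (3.2) and (4.5), $Q_u\ne0$ for all nonzero $u\in T$. Thus $B$ is one-to-one on $\Lambda$. Apply Theorem 2.6 if $\sum_k\alpha_k<\infty$, and Theorem 4.2 otherwise. ∎

For instance, take $\gamma_s=\eta/(s+\beta)$ and $S^k=\lceil S^0k^a\rceil$ with $0<a\le1$. On $\mathcal B$, both versions of the method satisfy $x^k\to x^*$ and $\operatorname{dist}(y^k,\Lambda)\to0$ almost surely. With exact constraints, $y^k$ tends on $\mathcal B$ to one fixed multiplier. With sampled constraints, it almost surely has no limit. Averaging a fixed number of independent copies of (1.3) does not help, since this only divides $\Gamma$, and hence $v$, by a constant.

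## 5. Conclusions

When the dual solution is not unique, the multipliers of the RMALM move along the dual solution set on the time scale $\sum_k\gamma_{S^k}$. If this sum is finite, they converge. If it is infinite, exact constraints produce a monotone motion that selects a deterministic Lagrangian Hessian. Sampled constraints can instead prevent dual convergence with probability one. The geometric schedule of [20] lies in the summable regime, so its multipliers converge without strong concavity of the dual.

The analysis has several limits. It requires $C^3$ data, bounded noise and a solution in the interior of $X$. In the nonsummable case it also requires strict complementarity and a nonsingular noise covariance. Without a cap, the tracking and selection theorems hold on the event that the multipliers are bounded, whose probability is estimated in (2.7). Finally, Theorem 4.2 does not describe the motion within $\Lambda^\circ$ when this set is not a point, as happens for affine constraints, where $v=0$.

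## References

[1] M. Benaïm, *Dynamics of stochastic approximation algorithms*, Séminaire de Probabilités XXXIII, Lecture Notes in Math. 1709, Springer, 1999.

[2] G. Blanc, N. Gupta, G. Valiant, and P. Valiant, *Implicit regularization for deep neural networks driven by an Ornstein–Uhlenbeck like process*, COLT, 2020.

[3] R. Bollapragada, C. Karamanli, B. Keith, B. Lazarov, S. Petrides, and J. Wang, *An adaptive sampling augmented Lagrangian method for stochastic optimization with deterministic constraints*, arXiv:2305.01018.

[4] O. Brandière and M. Duflo, *Les algorithmes stochastiques contournent-ils les pièges?*, Ann. Inst. H. Poincaré Probab. Statist., 32 (1996).

[5] H. Brézis, *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*, North-Holland, 1973.

[6] K. L. Chung, *On a stochastic approximation method*, Ann. Math. Statist., 25 (1954).

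[7] F. E. Curtis, X. Jiang, and Q. Wang, *Almost-sure convergence of iterates and multipliers in stochastic sequential quadratic optimization*, arXiv:2308.03687.

[8] A. Damian, T. Ma, and J. D. Lee, *Label noise SGD provably prefers flat global minimizers*, arXiv:2106.06530.

[9] D. Fernández and M. V. Solodov, *Local convergence of exact and inexact augmented Lagrangian methods under the second-order sufficient optimality condition*, SIAM J. Optim., 22 (2012).

[10] A. J. Hoffman, *On approximate solutions of systems of linear inequalities*, J. Res. Nat. Bur. Standards, 49 (1952).

[11] G. S. Katzenberger, *Solutions of a stochastic differential equation forced onto a manifold by a large drift*, Ann. Probab., 19 (1991).

[12] H. J. Kushner and G. G. Yin, *Stochastic Approximation and Recursive Algorithms and Applications*, 2nd ed., Springer, 2003.

[13] Z. Li, T. Wang, and S. Arora, *What happens after SGD reaches zero loss? A mathematical framework*, arXiv:2110.06914.

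[14] K. Liu, M. Chen, S. Xiong, Y. Xia, and Z. Sun, *Equilibrium bias and convergence in augmented primal–dual dynamics with sampled constraints*, arXiv:2609.13925.

[15] Y.-F. Liu, X. Liu, and S. Ma, *On the non-ergodic convergence rate of an inexact augmented Lagrangian framework for composite convex programming*, arXiv:1603.05738.

[16] R. Pemantle, *Nonconvergence to unstable points in urn models and stochastic approximations*, Ann. Probab., 18 (1990).

[17] H. Robbins and D. Siegmund, *A convergence theorem for non negative almost supermartingales and some applications*, in Optimizing Methods in Statistics, Academic Press, 1971.

[18] R. T. Rockafellar, *Augmented Lagrangians and applications of the proximal point algorithm in convex programming*, Math. Oper. Res., 1 (1976).

[19] H. Tanaka, *Stochastic differential equations with reflecting boundary condition in convex regions*, Hiroshima Math. J., 9 (1979).

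[20] R. Wang and C. Ding, *Robins-Monro augmented Lagrangian method for stochastic convex optimization*, arXiv:2208.14019.

[21] Y. Xu, *Primal-dual stochastic gradient method for convex programs with many functional constraints*, SIAM J. Optim., 30 (2020).
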